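# The Capacity Region of a Quantum Switch with Two-Slot Coherence Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum switch that serves requests for entanglement between pairs of users. If link-level Bell-pairs last one time-slot, Max-Weight is throughput optimal and needs one matching computation per slot. We determine what happens when Bell-pairs last two slots and a link may use both of its pairs in the same slot. Computing the maximum throughput to a given accuracy becomes EXPTIME-complete. Membership in the capacity region becomes EXPTIME-complete under Turing reductions. Hence, unconditionally, neither problem has a deterministic polynomial-time algorithm. At inverse-polynomial accuracy the throughput problem is PSPACE-complete.

We also settle the corresponding questions for schedulers. A throughput optimal scheduler whose work per slot and backlog are polynomial in the input size and the inverse slack exists if and only if BPP = PSPACE. One with polynomial workspace and at most exponential backlog exists if and only if PSPACE = EXPTIME. All lower bounds hold when every link succeeds with probability 1/2 or 1.

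## I. Introduction

A quantum switch shares Bell-pairs with its users over optical links and joins them by entanglement swapping. Pairs are generated at random and decohere quickly, so the switch must decide which requests receive them.

Vasantam and Towsley [1] studied this problem when pairs last one time-slot. They characterized the capacity region and proved that a Max-Weight policy is throughput optimal. They left open the design of low-complexity policies and the treatment of pairs that last longer.

For two-party requests and one-slot pairs, Max-Weight already has low complexity, because each decision is a maximum-weight matching [2]. The question is whether any comparable policy exists once pairs can be stored. We show that, unless standard complexity classes collapse, none exists even for one additional slot of storage.

*Related work:* Zubeldia, Jhunjhunwala and Maguluri [3] analyzed Max-Weight in a three-link switch with decohering memories. Bhambay, Vasantam and Walton [4], [5] treated general topologies. They showed that Max-Weight can lose throughput, and obtained optimal policies from a Markov decision process with exponentially many states. Motivated by this cost, Srikant [6] gave polynomial-time policies that achieve a fraction of the capacity region. These works use storage models different from ours, and do not determine whether the exponential cost is necessary. For multipartite requests, a Max-Weight decision is an NP-hard hypergraph matching problem [7]. That source of hardness is absent here.

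The closest lower bounds concern other models. Yan and Varma [8] proved that approximating the optimal throughput of a matching system with abandonments is NP-hard. Papadimitriou, Pollner, Saberi and Wajc [9] proved PSPACE-hardness for finite-horizon online matching with a prescribed arrival order. Both results hold at constant relative error, which ours do not. Papadimitriou and Tsitsiklis [10] proved EXPTIME-completeness for the control of closed multiclass queueing networks. Shah, Tse and Tsitsiklis [11] ruled out efficient low-delay scheduling, under complexity assumptions, in networks whose single-slot problem is hard. In our switch the single-slot problem is easy, generation is independent across links and slots, and no pair survives more than two slots.

*Our Contributions:* For two-party requests and two-slot pairs, we prove the following.

- The maximum throughput problem is EXPTIME-complete, and is PSPACE-complete at inverse-polynomial accuracy.
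- Membership in the capacity region is EXPTIME-complete under Turing reductions.
- The existence of an efficient throughput optimal scheduler, in each of two senses, is equivalent to a collapse of complexity classes.

Section II describes the model, and Section III gives preliminary results. Section IV states the main results, which are proved in Section V. Section VI concludes.

## II. System Model

The switch has $K$ links. At the start of each slot, link $j$ generates a Bell-pair with probability $p_j\in(0,1]$, independently of everything else. A pair born in slot $t$ can be used once, in one of the slots $t,\dots,t+T-1$, after which it expires. The case $T=1$ is that of [1]. Unless stated otherwise, $T=2$.

There are $M$ types of requests, each associated with two distinct links. A swap of type $i$ consumes one pair from each of these links. It succeeds with probability $q_i$, and then serves a type $i$ request if one is waiting. In each slot, the switch observes its queues and pairs and performs any set of swaps on disjoint pairs. In particular, a link holding two pairs may take part in two swaps.

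Type $i$ requests arrive as an independent Bernoulli process of rate $\lambda_i$. Let $\mathbf Q(t)$ be the vector of queue sizes and $|\mathbf Q(t)|$ their sum. Queues and memories start empty. The *backlog* of a policy is

$$\sup_{F\ge1}\ \frac1F\sum_{t<F}\mathbb E|\mathbf Q(t)|,$$

and the switch is *stable* if the backlog is finite. Numerical inputs to algorithms are rationals written in binary.

## III. Notation and Preliminary Results

For $\mathbf w\ge0$, let $V_F(\mathbf w)$ be the largest expected reward over $F$ slots, starting from empty memories, when each successful type $i$ swap earns $w_i$. At most $K$ pairs cross any slot boundary. A policy can ignore such pairs, or pretend to have them and skip the swaps that use them. Hence

$$V_F+V_{F'}\le V_{F+F'}\le V_F+V_{F'}+K\|\mathbf w\|_\infty .$$

It follows that $\sigma(\mathbf w)=\lim_F V_F(\mathbf w)/F$ exists, and

$$V_F(\mathbf w)\le F\sigma(\mathbf w)\le V_F(\mathbf w)+K\|\mathbf w\|_\infty. \tag{1}$$

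**Definition 1 (Capacity region).** The capacity region is

$$\Lambda=\{\boldsymbol\lambda\ge0:\ \mathbf w\cdot\boldsymbol\lambda\le\sigma(\mathbf w)\text{ for all }\mathbf w\ge0\}.$$

By (1), the mean service rates of any policy over its first $F$ slots lie in $\Lambda$. Thus $\sigma(\mathbf w)=\max_{\boldsymbol\lambda\in\Lambda}\mathbf w\cdot\boldsymbol\lambda$, and $\sigma(\mathbf 1)$ is the *maximum throughput*. For the same reason, every policy satisfies

$$\mathbb E|\mathbf Q(t)|\ge t\,\operatorname{dist}_1(\boldsymbol\lambda,\Lambda). \tag{2}$$

The next policy is a standard frame-based form of Max-Weight; compare [4], [5].

**Definition 2 (Frame Max-Weight).** Divide time into frames of $F$ slots. In each frame, ignore pairs from the previous frame and follow a policy attaining $V_F(\mathbf Q)$, where $\mathbf Q$ is the queue vector at the start of the frame.

**Lemma 1.** *If the switch is stable, then $\boldsymbol\lambda\in\Lambda$. If $\boldsymbol\lambda+\epsilon\mathbf 1\in\Lambda$, then Frame Max-Weight with $F=\lceil 2K/\epsilon\rceil$ has backlog $O(MK/\epsilon^2)$.*

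*Proof.* The first claim follows from (2). In a frame, each type has at most $F$ arrivals and $F$ swaps. By (1), the expected change of $\sum_iQ_i^2$ over a frame is at most

$$2MF^2+2\big(F\boldsymbol\lambda\cdot\mathbf Q-V_F(\mathbf Q)\big)\le 2MF^2-F\epsilon|\mathbf Q|. \tag{3}$$

Summing over frames gives the bound. ∎

Let $L$ denote the input length. Backward induction computes $V_F(\mathbf w)$ and an optimal action in time $2^{O(L)}\operatorname{poly}(F)$. Evaluating the same recursion depth-first takes space $\operatorname{poly}(L,F)$.

**Definition 3 (Efficient schedulers).** A scheduler is a randomized algorithm that receives a switch, $\boldsymbol\lambda$ and $\epsilon>0$, of total length $L$. It then operates the switch, keeping its workspace between slots.

- It is *fast* if it takes time $\operatorname{poly}(L,1/\epsilon,\log(t+2))$ in slot $t$, and has backlog $\operatorname{poly}(L,1/\epsilon)$ whenever $\boldsymbol\lambda+\epsilon\mathbf 1\in\Lambda$.
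- It is *compact* if it uses space $\operatorname{poly}(L,\log(t+2))$ in slot $t$ and time at most exponential in that bound, and has backlog $2^{\operatorname{poly}(L)}$ whenever $\boldsymbol\lambda+\epsilon\mathbf 1\in\Lambda$.

**Remark 1.** If $T=1$, then $\sigma=V_1$ and (3) holds with $F=1$. This is the policy of [1]. By [2], it is both fast and compact.

## IV. Main Results

The *throughput problem* has as input a switch and numbers $\theta$ and $\epsilon>0$. It asks us to distinguish $\sigma(\mathbf 1)\ge\theta+\epsilon$ from $\sigma(\mathbf 1)\le\theta-\epsilon$.

**Theorem 1.** *For $T=2$, the throughput problem is EXPTIME-complete. If $1/\epsilon$ is an integer given in unary, it is PSPACE-complete. Both lower bounds hold for switches with a bipartite request graph, $p_j\in\{1/2,1\}$ and $q_i\in[1/2,1]$.*

**Theorem 2.** *For $T=2$, deciding whether $\boldsymbol\lambda\in\Lambda$ is EXPTIME-complete under polynomial-time Turing reductions, even if $p_j\in\{1/2,1\}$ and $q_i=1$. In particular, for some $c>0$, no deterministic algorithm decides it in time $O(2^{L^c})$.*

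Hardness of the region does not by itself exclude a simple policy, since a policy need not compute the region. The next theorem addresses policies directly.

**Theorem 3.** *Let $T=2$.*

1. *A fast scheduler exists if and only if* BPP = PSPACE.
2. *A compact scheduler exists if and only if* PSPACE = EXPTIME.

*The "only if" statements hold even for schedulers restricted to switches with $p_j\in\{1/2,1\}$ and $q_i=1$.*

The proofs rest on the fact that a switch can retain information for much longer than it retains any pair. Two reliable links that are swapped with each other in every slot can pass an imbalance forward indefinitely. We use such imbalances as memory cells, and arrange that maximizing throughput requires playing a long interactive proof on them.

## V. Proofs

### A. A game with exponentially many rounds

A *game* consists of integers $\ell,N\ge2$, a CNF formula $\Gamma$ on two $\ell$-bit blocks, and two blocks $\beta_0,\beta_1$ with $\Gamma(\beta_0,\beta_1)$ true. A fixed field of each block, not containing its last bit, holds a nonnegative integer called its index. The indices of $\beta_0,\beta_1$ are $0,1$, and $\Gamma(\beta,\beta')$ implies that the index increases by one.

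For $t=2,\dots,N$, a player writes the first $\ell-1$ bits of $\beta_t$, and then a fair coin supplies the last bit. The player wins if $\Gamma(\beta_{t-1},\beta_t)$ holds for every $t$. The *value* is the largest winning probability.

**Lemma 2.** *For every language in* EXPTIME *there is a polynomial-time map that sends members to games of value $1$ and non-members to games of value at most $1/2$. Here $N$ is written in binary. For a language in* PSPACE*, $N$ can be taken polynomial.*

*Proof.* We need a public-coin verifier that uses polynomial space and has perfect completeness and soundness error $1/2$. For PSPACE, Shamir's protocol [12] gives one with polynomially many steps. For EXPTIME, the method of Goldwasser, Kalai and Rothblum [13] gives one with exponentially many steps, as follows.

Write the computation as a cellular automaton on a cycle of $2^d$ cells, with $d$ polynomial. The input is accepted exactly when cell $0$ holds a designated symbol at time $2^d$. Embed the alphabet in a field $\mathbb F$ of size $2^{Cd}$, so that the local rule is a polynomial $g$ of constant degree. Let $A_t:\mathbb F^d\to\mathbb F$ be the multilinear extension of the configuration at time $t$. Then

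$$A_t(y)=\sum_{a,b,c\in\{0,1\}^d}W(y,a,b,c)\,g\big(A_{t-1}(a),A_{t-1}(b),A_{t-1}(c)\big),$$

where $W$ is the multilinear extension of the indicator of $(a,b,c)=(y-1,y,y+1)$.

The verifier holds one claimed value of $A_t$, starting with the claim of acceptance. The sum-check protocol [14] replaces it by three claimed values of $A_{t-1}$. The prover then sends the restriction of $A_{t-1}$ to a quadratic curve through the three points. The verifier checks this against the three claims and keeps only the claim at a random point of the curve. At $t=0$ it checks the claim directly.

A true claim can always be kept true. Each stage tests $3d$ univariate polynomials of constant degree, and one of degree at most $2d$, at random points. So a false claim is rejected or stays false, except with probability $O(d/|\mathbb F|)$. For large $C$ the total error is at most $1/2$. The values of $W$ and $A_0$ can be computed from their defining sums in polynomial space and exponential time.

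Pad either verifier so that it idles for two steps and runs for exactly $N$ steps. In each step it reads, and possibly ignores, a prover bit and then a coin. Block $t$ contains $t$, the verifier's configuration, auxiliary bits, the prover bit and the coin.

A circuit checks that the index and configuration follow from the previous block, and that the configuration is accepting if the index is $N$. This circuit does not read the new coin. Storing its gate values in the auxiliary bits of the new block gives $\Gamma$. ∎

### B. Memory cells in a switch

A *clause system* has $n$ cells, with state $x\in\{0,1\}^n$, and a set of *actuators*. Actuator $z$ has a rate $\pi_z\in(0,1]$, a premium $r_z\ge0$ and a set of cells. It is either *raising* or *lowering*. A *move* of $z$ changes one of its cells by one in its direction, staying within range. For a function $\Phi$ on states, put

$$o_z\Phi(x)=\max\Big\{0,\ \max_{x\to x'\text{ a move of }z}\big(r_z+\Phi(x')-\Phi(x)\big)\Big\},\qquad \mathcal A\Phi=\sum_z\pi_z\,o_z\Phi .$$

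The system also has *clauses*, each a set of cells with a cost $c_C>0$. A *positive* clause is violated when all its cells are $0$. A *negative* clause is violated when all its cells are $1$. Let $f(x)$ be the total cost of the violated clauses.

Let $B\ge2$ be a power of two. The system is *$B$-bounded* if:

- all rates and costs are powers of two and are at least $1/B$;
- $n$, the total rate, the total cost and all premiums are at most $B$;
- every cell has a raising actuator.

**Lemma 3.** *Given a $B$-bounded clause system, one can compute, in time polynomial in its size and $\log B$, a switch of the kind in Theorem 1 and rationals $u$ and $v\ge B^{-O(1)}$ with the following property. For every $\Phi:\{0,1\}^n\to[-B,0]$,*

$$\min_x(\mathcal A\Phi-f)-\frac2B\ \le\ \frac{\sigma(\mathbf 1)-u}{v}\ \le\ \max_x(\mathcal A\Phi-f)+\frac2B. \tag{4}$$

*Proof.* A cell built from two links has three levels, $-1,0,1$. We first pass to such cells and replace the clauses by actuators. We then build the switch.

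*Step 1: Replacing clauses by actuators.* Put $R=B^4$, $\kappa=4B^5$ and $R'=64B^{14}$.

For each clause $C$, add an actuator on its cells with rate $c_C/R$ and premium $R$. It is lowering if $C$ is positive and raising if $C$ is negative. Testing a clause by a rare arrival is an idea used in [9].

For each cell, also add a lowering *reserve* actuator with rate $\kappa/R'$ and premium $R'$. Its purpose is to make level $-1$ unattractive. The total rate is now at most $2B$.

Let $\mathcal A'$ be the operator of the enlarged system on $\{-1,0,1\}^n$, and put $g_0=\sum_Cc_C+n\kappa$. Writing $h^+$ for the coordinatewise positive part, define

$$\Psi_J(h)=\Phi(h^+)-J\cdot\#\{i:h_i=-1\}.$$

We claim that

$$\mathcal A'\Psi_{R}\le g_0+\max(\mathcal A\Phi-f)+\frac1B,\qquad \mathcal A'\Psi_{8B^7}\ge g_0+\min(\mathcal A\Phi-f)-\frac1B. \tag{5}$$

Suppose first that $h\ge0$ and $J\in\{R,8B^7\}$. Only a reserve actuator can gain by moving a cell to $-1$. Hence:

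- the original actuators contribute exactly $\mathcal A\Phi(h)$;
- a clause actuator contributes $0$ if its clause is violated, and otherwise an amount within $c_CB/R$ of $c_C$;
- each reserve actuator contributes an amount within $\kappa J/R'$ of $\kappa$.

The total error is at most $B^2/R+n\kappa J/R'\le1/B$, as required.

Now suppose that some $h_i=-1$. For $J=R$, the non-reserve actuators contribute at most $2B\cdot2R=\kappa$, and the reserve actuator of cell $i$ has no move. So $\mathcal A'\Psi_R(h)\le n\kappa+1/B$. This suffices because $\mathcal A\Phi-f\ge-\sum_Cc_C$.

For $J=8B^7$, a raising actuator of cell $i$ alone contributes at least $8B^6$. This exceeds $g_0+\mathcal A\Phi$, which is at most $B+4B^6+2B^2$. Thus (5) holds.

*Step 2: The switch.* Put $\Delta=128B^{14}$ and $\omega=4\Delta$. For either function in (5), the length of its range plus the largest premium is at most $\Delta$.

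By splitting actuators into two or four equal copies, assume that every rate is a power of $1/8$. Let $\delta=8^{-m}$, where $m=\lceil C\log B\rceil$ for a large absolute constant $C$. Create:

- links $a_i,b_i$ with $p=1$ for each cell $i$;
- a link $z$ with $p=1$ for each actuator;
- $m_z$ *helper* links of $z$ with $p=1/2$, where $8^{-m_z}=\delta\pi_z$.

The request types and their weights are as follows.

| Request type | Weight |
|---|---|
| $a_ib_i$ | $2\omega$ |
| $z$ and one of its helpers | $2\omega$ |
| $zb_i$, for raising $z$ and a cell $i$ of $z$ | $\omega+r_z$ |
| $za_i$, for lowering $z$ and a cell $i$ of $z$ | $\omega+r_z$ |

This graph is bipartite. Set each swap probability equal to its weight divided by $2\omega$. Then $2\omega\sigma(\mathbf 1)$ is the optimal long-run weight of attempted swaps.

Let $h_i(t)\in\{-1,0,1\}$ be the number of pairs that $a_i$ carries into slot $t$, minus the number that $b_i$ carries. As long as no pair of these links expires, a swap $zb_i$ raises $h_i$ by one, a swap $za_i$ lowers it by one, and nothing else changes it.

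A pair born on link $z$ in slot $s$ is *free* if no helper of $z$ generates a pair in slots $s-1,s,s+1$. A free pair cannot be swapped with a helper. Freeness has probability $\delta\pi_z$ and is independent of $h(s-1)$.

A free pair is *crowded* if another free pair, on any actuator link, is born within two slots of it. The expected number of crowded pairs per slot is at most

$$\chi=2B\delta\,(10B\delta+4\cdot2^{-m}).$$

The two terms account for other links and for the same link. Finally, put

$$W_0=2n\omega+2\omega\sum_z(1-\delta\pi_z).$$

*Step 3: Upper bound.* Fix any policy. A *fault* is either the expiry of a pair of some $a_i$ or $b_i$, or a swap of a non-free actuator pair with a cell.

The total weight consists of $\omega$ for each cell pair used, $2\omega$ for each helper swap, and the premiums. So over $F$ slots its mean is at most

$$FW_0-\omega\,\mathbb E[\text{faults}]+\mathbb E[\text{premiums}]+O(1), \tag{6}$$

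where $O(1)$ does not depend on $F$.

Take $\Psi=\Psi_R$. Let $Y(t)$ be the premiums earned in slot $t$ plus $\Psi(h(t+1))-\Psi(h(t))$. There are three cases.

1. Slot $t$ has no fault and uses no free pair. Then $Y(t)=0$.
2. Slot $t$ uses an uncrowded free pair of $z$, born in slot $s$, and slots $t-2,t-1,t$ have no fault. Then $h(t)=h(s-1)$, and the change in $h$ is a move of $z$. So $Y(t)\le o_z\Psi(h(s-1))$.
3. Otherwise, $Y(t)$ is at most $\Delta$ times the total number of faults and used free pairs in slot $t$. At most one of those pairs is uncrowded, and we charge it to a fault in slots $t-2,t-1,t$.

Each fault is charged at most $4\Delta=\omega$, which is covered by (6). Summing $Y(t)$ and using the independence of freeness from $h(s-1)$ gives

$$2\omega\sigma(\mathbf 1)\le W_0+\delta\max\mathcal A'\Psi_R+\Delta\chi. \tag{7}$$

*Step 4: Lower bound.* Take $\Psi=\Psi_{8B^7}$ and use the following policy.

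Swap actuator pairs with helpers as early as possible, oldest first on both sides. A free pair born in slot $s$ is recognized in slot $s+1$. If it is the only free pair born in slots $s-2,s-1,s$, use it for a move attaining $o_z\Psi$, provided this value is positive. Finally, swap any remaining pairs of $a_i$ and $b_i$ with each other, oldest first.

At most one of $a_i,b_i$ ever carries a pair forward, and none of their pairs expires. Indeed, raising from $0$ uses the new pair of $b_i$ and stores that of $a_i$. Raising from $-1$ uses one pair of $b_i$ with $z$ and the other with $a_i$. Lowering is symmetric. Every uncrowded free pair therefore contributes $o_z\Psi(h(s-1))$ to $\sum_tY(t)$, and all other contributions are nonnegative.

It remains to count the non-free pairs that miss a helper. Consider such a pair born in slot $s$. Suppose that at least four of its helpers generate pairs in some slot $s'\in\{s-2,\dots,s+1\}$. Only three pairs of $z$ overlap in time with these helper pairs, so one helper pair stays available throughout slots $s'$ and $s'+1$.

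If $s'\ge s-1$, our pair is therefore served. If $s'=s-2$, the earlier pairs of $z$ use no helper pair born after slot $s-2$. Our pair, being non-free, is again served.

A miss thus has probability at most $(m_z^32^{-m_z})^4\le\delta\pi_z m^{12}2^{-m}$. Hence

$$2\omega\sigma(\mathbf 1)\ge W_0+\delta\min\mathcal A'\Psi_{8B^7}-\Delta\chi-4\omega B\delta\,m^{12}2^{-m}. \tag{8}$$

For large $C$, the errors in (7) and (8) are at most $\delta/B$. Together with (5), this proves (4) with $u=(W_0+\delta g_0)/(2\omega)$ and $v=\delta/(2\omega)$. ∎

### C. Proof of Theorem 1

The upper bounds follow from (1) by computing $V_F(\mathbf 1)$ for $F=\lceil K/\epsilon\rceil$.

For the lower bounds, we turn a game from Lemma 2 into a clause system. The system holds a sliding window of the transcript. Each coin is decided by which of two actuators acts first. Refusing a coin or moving backwards wastes time.

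*Parameters.* Put $\tau=2(N-1)\ell+1$. Choose powers of two

$$\zeta\in\Big(\frac1{200\tau},\frac1{100\tau}\Big],\qquad P\in[2\tau,4\tau),\qquad H\in[36\ell\tau,72\ell\tau),$$

and put $\gamma=\zeta/P$.

*Cells and actuators.* Arrange $8\ell$ registers on a ring, in segments $0,\dots,7$ of $\ell$ registers each. A register has two cells, one for each bit value. It is *written* if one of them is $1$. There are three more cells, $\mathsf s$ (start), $\mathsf e$ (exit) and $\mathsf g$ (go).

The *ordinary* actuators have premium zero.

- Each register has a lowering actuator of rate $1$ on both of its cells.
- The last register of a segment has two raising actuators of rate $1/2$, one for each cell.
- Every other register has one raising actuator of rate $1$ on both of its cells.
- Each of $\mathsf s,\mathsf e$ has a raising and a lowering actuator of rate $1$.

Their total rate is at most $18\ell$. Cell $\mathsf g$ has a raising and a lowering actuator, each with rate $\gamma$ and premium $P$.

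Write a state as $(\mathsf g,x)$. Let $x_0$ have $\mathsf s=\mathsf e=1$, the blocks $\beta_0,\beta_1$ written in segments $0,1$, and nothing else written.

*Clauses.* The following conditions are imposed by clauses of cost $H$. We call $x$ *valid* if it satisfies all of them.

1. No register has both cells equal to $1$ (negative clauses).
2. No two written registers are at ring distance more than $2\ell$ (negative).
3. Every residue class modulo $2\ell$ contains a written register (positive).
4. The bits written in two consecutive segments falsify no clause of $\Gamma$ (negative).
5. If $\mathsf s=1$, no register cell that is $0$ in $x_0$ equals $1$ (negative).
6. If $\mathsf e=0$, segment $N\bmod 8$ is completely written and has index $N$ (positive).

Add the negative clause $\{\mathsf g,\mathsf e\}$ with cost $1$ and the positive clause $\{\mathsf g,\mathsf s\}$ with cost $\zeta$. The first rewards finishing the game quickly when $\mathsf g=1$. The second rewards returning to $x_0$ when $\mathsf g=0$.

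*Valid states.* By condition 2, the written registers lie in an arc of $2\ell+1$ registers. By condition 3, they form an arc of length $2\ell$ or $2\ell+1$. In particular, $x_0$ is the only valid state with $\mathsf s=1$.

The arc contains one or two complete segments. If it contains two, their indices are consecutive. Give the registers of a complete segment of index $t$ the coordinates $t\ell,\dots,t\ell+\ell-1$, and extend this numbering along the arc. Define the *height*

$$\eta(x)=\text{first coordinate}+\text{last coordinate}-(2\ell-1)+(1-\mathsf s)+(1-\mathsf e).$$

Two valid states that differ in one cell share a complete segment, so their heights differ by exactly one. Also $\eta(x_0)=0$ and $\eta\ge-2\ell$. If $\mathsf e=0$, then $\mathsf s=0$ and the last coordinate is at least $(N+1)\ell-1$, so $\eta\ge\tau$.

From a valid state of height at most $\tau-2$, call a move *forward* if it leads to a valid state of greater height. If $\mathsf s=1$, it must lower $\mathsf s$. Otherwise, it must write the next register if the arc has length $2\ell$, and erase the first register if the arc has length $2\ell+1$.

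Define $\rho(x)=1$ for valid states of height at least $\tau-1$. At lower heights, let $\rho(x)$ be the maximum of $\rho$ over forward moves, or $0$ if there are none. The exception is a *coin state*, where the next step is to write the last register of a segment. There, let $\rho(x)$ be half the sum of $\rho$ over forward moves.

The forward paths from $x_0$ to height $\tau-1$ write exactly the winning transcripts. So $\rho(x_0)$ is the value of the game.

*Games of value at most $1/2$.* Define

$$U(x)=\begin{cases}\max\{\tau-\eta(x),1\}+1-\rho(x),&x\text{ valid},\ \mathsf e=1,\\ 0,&x\text{ valid},\ \mathsf e=0,\\ 2\tau,&x\text{ invalid}.\end{cases}$$

Then $0\le U\le2\tau$ and $U(x_0)\ge\tau+1/2$. Let $\mathcal A^\circ$ be the part of $\mathcal A$ due to the ordinary actuators. We claim that

$$\mathcal A^\circ(-U)(x)\le f(1,x). \tag{9}$$

For invalid $x$, the left side is at most $18\ell\cdot2\tau\le H$. For valid $x$ with $\mathsf e=0$, it is zero. In the remaining case $f(1,x)=1$.

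If $\eta\ge\tau-1$, then $U=1$ and only lowering $\mathsf e$ can decrease it. If $\eta\le\tau-2$, only a forward move $x\to x'$ can decrease $U$, and it does so by $1+\rho(x')-\rho(x)$. At a non-coin state, this is at most $1$ and comes from one actuator of rate $1$. At a coin state, assign $\rho=0$ to an invalid successor. The two expressions $1+\rho(x')-\rho(x)$ are then nonnegative and have average $1$. This proves (9).

Put $c=(1-\zeta)U(x_0)/2\le\tau$, and take

$$\Phi(1,x)=-(1-\zeta)U(x),\qquad \Phi(0,x)=-c.$$

When $\mathsf g=1$, (9) gives

$$\mathcal A\Phi-f\le-\zeta f(1,x)+\gamma\big(P-c+U(x)\big)\le\gamma(P-c),$$

since $\gamma U\le\zeta$ and $f(1,x)\ge1$ wherever $U>0$.

At $(0,x_0)$ the value of $\mathcal A\Phi-f$ is exactly $\gamma(P-c)$. At any other $(0,x)$ we have $f\ge\zeta$, so the value is at most $\gamma(P+c)-\zeta=\gamma c\le\gamma(P-c)$. Since $c\ge\tau/2+0.24$,

$$\max(\mathcal A\Phi-f)\le\gamma(P-\tau/2-0.24). \tag{10}$$

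*Games of value $1$.* Let $\mathcal G$ consist of the states reachable from $x_0$ by forward moves through states with $\rho=1$. Include also the states obtained from these by lowering $\mathsf e$ at height $\tau-1$. For $x\in\mathcal G$, put

$$\Phi(1,x)=-(1+\zeta)(\tau-\eta(x)),\qquad \Phi(0,x)=-\tau/2-4\zeta\eta(x).$$

For $x\notin\mathcal G$, put $\Phi(\mathsf g,x)=-2\tau-J_0\|x-x_0\|_1$, where $J_0=2(1+\sum_Cc_C)$.

In each of the following cases, $\mathcal A\Phi-f\ge\zeta=\gamma P$.

- If $x\notin\mathcal G$, a move towards $x_0$ has rate at least $1/2$ and gains at least $J_0$.
- If $x\in\mathcal G$, $\mathsf g=1$ and $\eta<\tau$, actuators of total rate $1$ gain $1+\zeta$, while $f=1$.
- If $x\in\mathcal G$, $\mathsf g=0$ and $\eta>0$, undoing the last move has rate at least $1/2$ and gains $4\zeta$, while $f=\zeta$.

In the remaining states $f=0$. If $\mathsf g=1$ and $\eta=\tau$, lowering $\mathsf g$ gains $P-\tau/2-4\zeta\tau$. At $(0,x_0)$, raising $\mathsf g$ gains $P-\tau/2-\zeta\tau$. Hence

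$$\min(\mathcal A\Phi-f)\ge\gamma(P-\tau/2-0.04). \tag{11}$$

*Completing the reduction.* Choose a power of two $B\ge100/\gamma$ such that the system is $B$-bounded and both functions $\Phi$ take values in $[-B,0]$. A fixed polynomial in $N$ and the size of the game suffices. Apply Lemma 3 and put

$$\theta=u+v\gamma(P-\tau/2-0.14),\qquad 1/\epsilon=\lceil 13/(v\gamma)\rceil .$$

By (4), (10) and (11), a game of value $1$ gives $\sigma(\mathbf 1)\ge\theta+\epsilon$. A game of value at most $1/2$ gives $\sigma(\mathbf 1)\le\theta-\epsilon$.

The construction takes polynomial time because $\log B$ is polynomial. Moreover $1/\epsilon=B^{O(1)}$, which is polynomial when $N$ is. Lemma 2 now gives both lower bounds. ∎

### D. Proof of Theorem 2

The stored pairs form a Markov decision process with $2^K$ states. If pairs may be discarded, which does not change $\sigma$, this process is communicating. Hence $\sigma(\mathbf w)$ is the maximum of a linear function over its polytope of stationary state-action frequencies [15]. Membership in $\Lambda$ is therefore a linear feasibility problem of exponential size, and lies in EXPTIME.

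For hardness, take a switch from Theorem 1 with swap probabilities $\mathbf q$. Let $\Lambda'$ be the capacity region of the same switch with perfect swaps. Then

$$\sigma(\mathbf 1)=\max_{\boldsymbol\lambda\in\Lambda'}\mathbf q\cdot\boldsymbol\lambda. \tag{12}$$

Each type alone can be served at rate $1/2$, so $[0,1/(2M)]^M\subseteq\Lambda'\subseteq[0,1]^M$.

For a convex body with known inner and outer balls, a linear function can be maximized to within $\epsilon$ in deterministic time polynomial in the input length and $\log(1/\epsilon)$, given a membership oracle [16, Section 4.3]. This proves hardness. The time lower bound follows from the deterministic time hierarchy theorem. ∎

### E. Proof of Theorem 3

*Sufficiency.* By Section III, computing the lexicographically first optimal action of Frame Max-Weight is an EXPTIME problem when $F$ is given in binary. It is a PSPACE problem when $F$ is given in unary.

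If PSPACE = EXPTIME, Lemma 1 therefore gives a compact scheduler.

If BPP = PSPACE, compute each action in randomized polynomial time with error at most $\epsilon/(4F)$, and idle if the output is infeasible. A frame contains an error with probability at most $\epsilon/4$. This adds at most $F\epsilon|\mathbf Q|/2$ to (3), so the scheduler is fast.

*Necessity.* We use a scheduler as an approximate membership test, in the spirit of [11]. Given $\boldsymbol\lambda\in[0,1]^M$ and $\epsilon$, let $b$ be its promised backlog bound and put $F=\lceil2b/\epsilon\rceil$.

Choose $t$ uniformly from $\{F,\dots,2F-1\}$. Simulate $t$ slots, enforcing the scheduler's resource bounds, and record $X=|\mathbf Q(t)|/t\in[0,M]$. If $\boldsymbol\lambda+\epsilon\mathbf 1\in\Lambda$, then $\mathbb EX\le2b/F\le\epsilon$. If $\operatorname{dist}_1(\boldsymbol\lambda,\Lambda)\ge3\epsilon$, then $\mathbb EX\ge3\epsilon$ by (2). Averaging $\operatorname{poly}(M/\epsilon)$ independent runs distinguishes these cases, and repetition makes the error probability exponentially small.

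We apply the following result of Lee, Sidford and Vempala [17]. Let a convex body in $[0,1]^M$ contain a known ball of radius $r$. A linear function with coefficients in $[0,1]$ can be maximized over it to within $\epsilon_0$ in randomized time $\operatorname{poly}(M,\log(1/(\epsilon_0r)))$, using membership queries. The answers need only be correct for points at distance at least $(\epsilon_0r/M)^{O(1)}$ from the boundary.

Our test answers such queries for $\Lambda'$, with points outside $[0,1]^M$ rejected at once. So it solves the hard instances of Theorem 1 through (12).

If the scheduler is fast and $1/\epsilon_0$ is polynomial, the computation takes randomized polynomial time. Hence BPP = PSPACE.

If the scheduler is compact and $\epsilon_0$ is given in binary, the computation has bounded error and uses polynomial space and exponential time. Such a computation can be simulated deterministically in polynomial space [18]. Hence PSPACE = EXPTIME. ∎

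## VI. Conclusions

For two-party requests, extending the lifetime of Bell-pairs from one slot to two turns a problem solved by maximum-weight matching into one whose capacity region is provably intractable. Unless PSPACE = EXPTIME, no scheduler with polynomial workspace is throughput optimal for all such switches, even if it knows the arrival rates and may accumulate exponential backlog. Efficient policies for this model must therefore restrict the switch or give up some capacity.

These are worst-case results. The construction uses links that always succeed, and it does not exclude efficient policies that achieve a fixed fraction $1-\epsilon$ of the region. We have not treated other lifetimes or random decoherence times. It would be particularly useful to know whether the problem remains hard when all link success probabilities are bounded away from one.
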